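\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lemm}{Lemma}[section]
\newtheorem{coro}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}
\title{The Gumbel limit of the Filtered Derivative by a cyclic shift argument}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract}: We give an elementary proof of the main theorem of \citet{BFG}, the Gumbel limit for the maximum of the Filtered Derivative of independent observations with no change point. The proof uses neither a strong invariance principle nor the extreme value theory of Gaussian processes. Its first step finds the frequency of clusters of high values from an exact identity, obtained by rotating three adjacent windows. Its second step is a Poisson approximation that needs only a rough exponential bound. The printed theorem requires a correction of its constants, and its exponential moment condition must be two-sided. We show that both corrections are necessary and prove the corrected theorem in all three of its cases. Under exponential moments, the condition $(\log n)^3/A_n\to0$ on the window size is weakened to $(\log n)^2/A_n\to 0$.\par}

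\section{INTRODUCTION}

Long recordings, such as heart rates or traded volumes, often consist of homogeneous stretches separated by sudden shifts. A cheap way to find the shifts is to slide two adjacent windows along the data and to compare the two averages. The difference is called the Filtered Derivative, or the moving sum (MOSUM) statistic. To choose an alarm threshold, one needs the law of its maximum when nothing changes. The asymptotic form of this law is Theorem~3.1 of \citet{BFG}, on which their detection procedure rests.

Limit theorems of this kind go back to \citet{Chen} and \citet{SE}. For the form in use today, see \citet{HS}, \citet{EK} and \citet{KR}. All the proofs that we know for this statistic have two stages. The partial sums are replaced by a Wiener process, through a strong approximation such as that of \citet{KMT}. Then the theorem of \citet{Pickands} on maxima of stationary Gaussian processes, or an extension such as \citet{QW}, is applied with the known value of the Pickands constant. The deduction is short, but each of the two quoted theorems has a long and difficult proof.

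For related scan statistics there are direct arguments. \citet{AGW} treat moving sums of Bernoulli variables by declumping, the ballot theorem and Poisson approximation. \citet{FS} treat smooth or lattice exponential families, at thresholds proportional to the window size, using a conditional limit theorem and fluctuation theory. These two works are the closest to ours in method. \citet{KW} combine moderate and large deviations with the double sum method for a multiscale statistic.

Here we prove the theorem with the Berry--Esseen inequality and Doob's maximal inequality as the only outside results of any substance. The point is that the size of a cluster of high values, which is what the Pickands constant measures, need not be studied. After an integration over the threshold, a telescoping sum expresses the frequency of clusters in terms of just three window sums. No coupling, limiting process or local limit theorem is needed, and one argument covers all the moment assumptions.

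The ingredients are classical. The telescoping identity is a form of the ballot theorem, in the line of \citet{Kac}, \citet{Spitzer} and \citet{Dwass}; see also \citet{Takacs}. Marking a cluster by a single exceedance at one of its extremities goes back at least to \citet{Newell}, and the change of measure is that of \citet{Cramer}. Our contribution is to combine them, through the rotation of the windows and the integration over the threshold.

Section~\ref{sec2} introduces the statistic and outlines the method. Section~\ref{sec3} states the results and compares them with the printed theorem. The proofs come last, in Section~\ref{sec4}.

\section{DESCRIPTION OF THE STATISTIC AND OF THE METHOD}\label{sec2}

\subsubsection*{The model:}
We work under the null hypothesis throughout: $X_1,X_2,\dots$ are independent and identically distributed (i.i.d.), with mean $\mu$ and variance $\sigma^2\in(0,\infty)$.

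\subsubsection*{Filtered Derivative:}
For an integer window size $A$ and $A\le k\le n-A$, put
\[
D_1(k,A)=\frac1A\sum_{j=k+1}^{k+A}X_j-\frac1A\sum_{j=k-A+1}^{k}X_j .
\]

\subsubsection*{Step 1: Counting the clusters}
Call $k$ an \emph{end} if the statistic is above the threshold at time $k$ and at none of the next $A$ times. Those $A$ steps involve three adjacent windows. If we rotate the three windows simultaneously, the value at time $k$ does not change and the $A$ increments are permuted cyclically. Averaging over the rotations reduces the frequency of ends to the total descent of the statistic between $k$ and $k+A$. The values at these two times have correlation $-1/2$, so the descent is about $3/2$ times the threshold. This explains the constant $3/2$ below.

\subsubsection*{Step 2: Separating the clusters}
Two distinct ends give two high values whose correlation, signs included, is at most $1/2$. They are therefore very unlikely to lie within a few windows of each other. Ends that are further apart are independent, and the exponential form of the limit follows.

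\section{THEORETICAL RESULTS}\label{sec3}

\subsection{Change in the mean}
As in \citet{BFG}, the window size always satisfies
\begin{equation}\label{An}
A_n/n\to0\qquad\text{and}\qquad(\log n)^2/A_n\to0,
\end{equation}
and, with $y_n=n/A_n-1$, we write
\[
c_n(x)=\frac{x+2\log y_n+\frac12\log\log y_n-\frac12\log\pi}{\sqrt{2\log y_n}} .
\]

\begin{theo}[Known variance]\label{th1}
Assume \eqref{An} and one of the following conditions.
\begin{description}
\item[$(\mathcal B_1)$] $\E e^{t|X_1|}<\infty$ for some $t>0$.
\item[$(\mathcal B_2)$] $\E|X_1|^p<\infty$ and $n^{2/p}(\log n)/A_n\to0$ for some $p>2$.
\end{description}
Then, for every real $x$,
\begin{equation}\label{main}
\lim_{n\to\infty}\PP\left(\max_{A_n\le k\le n-A_n}|D_1(k,A_n)|\le\sigma\sqrt{\frac2{A_n}}\;c_n\!\left(x+\log\tfrac32\right)\right)=\exp(-2e^{-x}).
\end{equation}
\end{theo}

The source has three cases. Its case $(\mathcal A_3)$ is $(\mathcal B_2)$. Its Gaussian case $(\mathcal A_1)$ falls under $(\mathcal B_1)$. So does its exponential moment case $(\mathcal A_2)$, read as in Remark~\ref{rem2}; the further requirement $(\log n)^3/A_n\to0$ made there is not needed.

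\begin{coro}[Unknown variance]\label{cor1}
Under the assumptions of Theorem~\ref{th1}, the limit \eqref{main} still holds if $\sigma$ is replaced by an estimator $\widehat\sigma_n$ such that $(\widehat\sigma_n-\sigma)\log n\to0$ in probability.
\end{coro}

\subsection{Comparison with the printed statement}
Taken literally, Theorem~3.1 of \citet{BFG} is false, for two reasons.

\begin{Remark}[The constants]\label{rem1}
The printed threshold is $\sigma c_n(x)/\sqrt{A_n}$, without the factor $\sqrt2$ and the shift $\log\frac32$. For any fixed $x'$ we have $c_n(x)\le\sqrt2\,c_n(x'+\log\frac32)$ for large $n$. Applying \eqref{main} at $x'$ and letting $x'\to-\infty$ shows that the printed probability tends to $0$. If only the factor $\sqrt2$ is restored, the limit is $\exp(-3e^{-x})$.

The discrepancy comes from the process $W_{t-1}-2W_t+W_{t+1}$ of the original proof, where $W$ is a Wiener process. It has variance $2$, and its correlation at lag $|\tau|\le1$ is $1-\frac32|\tau|$ rather than $1-|\tau|$. The constants in \eqref{main} are not new: they are those of \citet{EK} and of \citet[Theorem~2.1]{KR}.
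\end{Remark}

\begin{Remark}[The exponential moment]\label{rem2}
Condition $(\mathcal A_2)$ is printed with $\E e^{tX_1}<\infty$ for some $t>0$. The strong approximation invoked in the original proof needs this for both signs of $t$, and the one-sided condition does not suffice for the theorem either. Take $\PP(X_1<-s)=s^{-3}$ for $s\ge1$, and $A=\lceil(\log n)^4\rceil$. The variables
\[
A\,\big(D_1(k,A)-D_1(k-1,A)\big)=X_{k+A}-2X_k+X_{k-A},\qquad k=3A,6A,\dots,\quad k\le n-A,
\]
are independent, and their number is asymptotic to $n/(3A)$. Each exceeds $n^{1/4}$ with probability at least $cn^{-3/4}$, for a constant $c>0$. Hence $\max_k|D_1(k,A)|\ge n^{1/4}/(2A)$ with probability tending to $1$, while both the printed and the corrected thresholds tend to $0$.
\end{Remark}

\section*{CONCLUSION}
For independent data, the Gumbel limit and its constant follow from a symmetry of three windows and from textbook estimates for sums. The corresponding limits for a change in the variance with known mean, and for a change in the intercept with known slope, follow by applying Theorem~\ref{th1} to $(X_i-\mu)^2$ and to the regression errors. The rotation does not preserve the law of a general stationary series, so for dependent data the invariance principle keeps its advantage.

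\section{PROOF}\label{sec4}

\noindent\textbf{\emph{Proof of Theorem~\ref{th1}.}}
There are five lemmas. Lemma~\ref{L1} puts $(\mathcal B_1)$ and $(\mathcal B_2)$ in a common form. Lemmas~\ref{L2} and~\ref{L3} carry out Step~1, and Lemmas~\ref{L4} and~\ref{L5} carry out Step~2.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We use the Berry--Esseen inequality in the following form \citep[Chapter~V]{Petrov}: if $0<\delta\le1$ and $Z_1,\dots,Z_m$ are independent and centered, with $\sum_i\E Z_i^2=1$, then
\begin{equation}\label{BE}
\sup_z\Big|\PP\Big(\sum_iZ_i\le z\Big)-\Phi(z)\Big|\le C\sum_i\E|Z_i|^{2+\delta},
\end{equation}
where $C$ is an absolute constant.

Fix $x$, take $n$ large, and write $A=A_n$ and $N=\lfloor n/A\rfloor-2$. Given i.i.d.\ variables $(\xi_j)_{j\in\mathbb Z}$ and a number $u>0$, put
\[
T_k=\sum_{j=1}^A(\xi_{k+j}-\xi_{k+j-A}),\qquad b=u\sqrt{2A},\qquad\theta=\frac u{\sqrt{2A}} .
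\]
The relations $\theta b=u^2$ and $A\theta^2=u^2/2$ will be used without comment.

\begin{lemm}\label{L1}
It suffices to prove that
\begin{equation}\label{goal}
\PP\Big(\max_{0\le k\le n-2A}|T_k|\le b\Big)\to\exp(-2e^{-x})
\end{equation}
whenever the $\xi_j$, whose law may depend on $n$, have mean $0$ and variance $1$, $u=u_n\to\infty$, and, for some fixed $\delta\in(0,1]$,
\begin{equation}\label{H}
\tfrac32Nu\varphi(u)\to e^{-x},\qquad u\theta^\delta\to0,\qquad
\E\big[(1+|\xi_1|)^{2+2\delta}e^{20\theta|\xi_1|}\big]=O(1).
\end{equation}
\end{lemm}

\begin{proof}[Proof of Lemma~\ref{L1}]
We may assume $\mu=0$ and $\sigma=1$. Let $c=c_n(x+\log\frac32)$. Then $c\sim\sqrt{2\log y_n}$, $N\sim y_n$ and
\[
c^2/2=\log y_n+x+\log\tfrac32+\tfrac12\log\log y_n-\tfrac12\log\pi+o(1).
\]
So the first condition in \eqref{H} holds as soon as $u^2=c^2+o(1)$.

Under $(\mathcal B_1)$, let $\xi_1$ have the law of $X_1$, and take $u=c$ and $\delta=1$. Then $u\theta=O(\log n/\sqrt A)\to0$, and \eqref{H} follows. By stationarity, \eqref{goal} is \eqref{main}.

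Under $(\mathcal B_2)$, let $X_j'=X_j\one\{|X_j|\le n^{1/p}\}$, whose variance is $\sigma_n^2=1+O(n^{2/p-1})$. Let $\xi_1$ have the law of $(X_1'-\E X_1')/\sigma_n$, and take $u=c/\sigma_n$ and $\delta=\min(1,p/2-1)$. Then $u^2=c^2+o(1)$ and $\theta=o(n^{-1/p})$. Since $|\xi_1|=O(n^{1/p})$ and $\E|\xi_1|^p=O(1)$, we get \eqref{H}. Finally, $n\PP(X_1'\ne X_1)\to0$, and $D_1$ does not change when a constant is added to the data. So \eqref{goal} implies \eqref{main}.
\end{proof}

From now on we assume \eqref{H}; in particular $\theta\to0$. Let $\Lambda(t)=\log\E e^{t\xi_1}$. The inequality $|e^z-1|\le|z|^\delta e^{|z|}$ gives $\E[\xi_1^2e^{t\xi_1}]=1+O(|t|^\delta)$, uniformly for $|t|\le20\theta$. Integrating twice and taking logarithms, we get in the same range
\begin{equation}\label{cum}
\Lambda(t)=\tfrac12t^2+O(|t|^{2+\delta}),\qquad\Lambda'(t)=t+O(|t|^{1+\delta}),\qquad\Lambda''(t)=1+O(|t|^\delta).
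\end{equation}

For real $z$, consider the threshold $v=b+z/\theta$. We call $k$ a \emph{positive end} if
\[
T_k>v\ge\max_{k<j\le k+A}T_j ,
\]
and a \emph{negative end} if the same holds for $-T$. The probabilities of these two events do not depend on $k$, and we denote them by $r^+(z)$ and $r^-(z)$. With the notation
\[
Y_k=\theta(T_k-b),\qquad G=\Big(Y_0-\max_{1\le j\le A}Y_j\Big)^+,
\]
we have $r^+(z)=\PP(Y_0-G\le z<Y_0)$. The next lemma is the heart of the proof: it removes the maximum from $G$.

\begin{lemm}\label{L2}
For every interval $I$,
\[
A\,\E[G;\,Y_0\in I]=\E[(Y_0-Y_A)^+;\,Y_0\in I].
\]
\end{lemm}

\begin{proof}[Proof of Lemma~\ref{L2}]
Put $s_j=Y_j-Y_0$ for $0\le j\le A$, and extend this sequence by $s_{j+A}=s_j+s_A$. We claim that
\begin{equation}\label{cyc}
\sum_{i=0}^{A-1}\Big(s_i-\max_{i<j\le i+A}s_j\Big)^+=(-s_A)^+ .
\end{equation}
If $s_A\ge0$, every term vanishes. If $s_A<0$, let $M_i=\max_{j\ge i}s_j$. The term of index $i$ equals $(s_i-M_{i+1})^+=M_i-M_{i+1}$, so the sum is $M_0-M_A=-s_A$.

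The triples $(\xi_{j-A},\xi_j,\xi_{j+A})$, $1\le j\le A$, are i.i.d., and
\[
T_0=\sum_{j=1}^A(\xi_j-\xi_{j-A}),\qquad T_j-T_{j-1}=\xi_{j-A}-2\xi_j+\xi_{j+A}.
\]
Shifting the list of triples cyclically by $i$ places preserves its law, leaves $Y_0$ unchanged, and turns $G$ into the term of index $i$ in \eqref{cyc}. It remains to multiply \eqref{cyc} by $\one\{Y_0\in I\}$ and to take expectations.
\end{proof}

\begin{lemm}\label{L3}
For fixed $s<t$ and either sign,
\[
NA\int_s^tr^\pm(z)\,dz\to e^{-x}\int_s^te^{-z}\,dz .
\]
\end{lemm}

\begin{proof}[Proof of Lemma~\ref{L3}]
The variables $-\xi_j$ also satisfy \eqref{H}, so we need only treat $r^+$. Since $\xi_1-\xi_0$ is symmetric and $0\le\cosh z-1-z^2/2\le|z|^{2+2\delta}e^{|z|}$,
\[
\E e^{\theta T_0}=\big(\E\cosh(\theta(\xi_1-\xi_0))\big)^A=\big(1+\theta^2+O(\theta^{2+2\delta})\big)^A=e^{u^2/2+o(1)} .
\]
Define the probability $\QQ$ by $d\QQ=e^{\theta T_0}d\PP/\E e^{\theta T_0}$. Then, with a nonrandom $o(1)$,
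\begin{equation}\label{tilt}
d\PP=e^{-u^2/2+o(1)}\,e^{-Y_0}\,d\QQ .
\end{equation}
Under $\QQ$ the $\xi_j$ are independent, with variances $1+o(1)$ and bounded absolute moments of order $2+\delta$. Their means on the windows $(-A,0]$, $(0,A]$ and $(A,2A]$ are $\Lambda'(-\theta)$, $\Lambda'(\theta)$ and $0$. By \eqref{cum} and $A\theta^{2+\delta}=o(u)$,
\begin{align*}
\E_\QQ Y_0&=o(u),&\operatorname{Var}_\QQ Y_0&\sim u^2,\\
\E_\QQ(Y_0-Y_A)&=\tfrac32u^2+o(u),&\operatorname{Var}_\QQ(Y_0-Y_A)&\sim3u^2.
\end{align*}

Let $I$ be a fixed bounded interval. When \eqref{BE} is applied to $Y_0$, standardized under $\QQ$, the error is $O(A^{-\delta/2})=O(\theta^\delta)=o(1/u)$. Hence $u\sqrt{2\pi}\,\QQ(Y_0\in I)$ tends to the length of $I$. By Riemann sums,
\[
u\sqrt{2\pi}\;\E_\QQ[e^{-Y_0};\,Y_0\in I]\to\int_Ie^{-z}dz .
\]
The variable $(Y_0-Y_A)^+-\frac32u^2$ has norm $O(u)$ in $L^2(\QQ)$, and $e^{-Y_0}\one\{Y_0\in I\}$ has norm $O(u^{-1/2})$. The Cauchy--Schwarz inequality thus gives
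\[
\E_\QQ[(Y_0-Y_A)^+e^{-Y_0};\,Y_0\in I]=\tfrac32u^2\,\E_\QQ[e^{-Y_0};\,Y_0\in I]+O(\sqrt u).
\]
Combining the last two displays with Lemma~\ref{L2}, \eqref{tilt} and \eqref{H}, we obtain
\begin{equation}\label{window}
NA\,\E[G;\,Y_0\in I]\to e^{-x}\int_Ie^{-z}dz .
\end{equation}

By Fubini's theorem, $\int_s^tr^+(z)\,dz=\E L$, where $L$ is the length of $[s,t]\cap[Y_0-G,Y_0)$. Fix $\eta\in(0,t-s)$ and put $R=G\,\one\{G>\eta,\ Y_0>s\}$. Then
\begin{equation}\label{sand}
G\,\one\{s+\eta<Y_0\le t\}-R\;\le\;L\;\le\;G\,\one\{s<Y_0\le t+\eta\}+R .
\end{equation}
Since $G\le|Y_1-Y_0|=\theta|\xi_{1-A}-2\xi_1+\xi_{1+A}|$, formula \eqref{tilt} gives
\[
NA\,\E R=O\big(NA\varphi(u)\,\E_\QQ G^{2+\delta}\big)=O\big(N\varphi(u)A\theta^{2+\delta}\big)=O(u\theta^\delta)\to0 .
\]
To finish, take expectations in \eqref{sand}, apply \eqref{window} to both sides, and let $\eta\to0$.
\end{proof}

We turn to Step~2. Let $F$ be the event that there are integers $k,l\in[0,4A)$ and signs $\varepsilon,\varepsilon'$ such that
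\[
\varepsilon T_k>0.99\,b,\qquad\varepsilon'T_l>0.99\,b,\qquad\text{and}\qquad\big(\varepsilon\ne\varepsilon'\ \text{ or }\ |k-l|\ge A\big).
\]

\begin{lemm}\label{L4}
We have $N\,\PP(F)\to0$.
\end{lemm}

\begin{proof}[Proof of Lemma~\ref{L4}]
Let $m=\lceil A/u\rceil$. The multiples of $m$ in $[0,4A)$ form a grid of $O(u)$ points. For each grid point $g$, the sequence $(T_{g+j}-T_g)_{0\le j\le m}$ is a centered random walk. Doob's inequality for the submartingales $\exp(\pm10\theta(T_{g+j}-T_g))$, together with \eqref{cum}, gives
\begin{equation}\label{osc}
\PP\Big(\max_{0\le j\le m}|T_{g+j}-T_g|>0.09\,b\Big)\le2e^{-0.9u^2+O(m\theta^2)}=e^{-0.9u^2+O(u)} .
\end{equation}
Suppose that $F$ occurs and that none of the events in \eqref{osc} does. Rounding $k$ and $l$ down, we find grid points $g,g'$ with $\varepsilon T_g+\varepsilon'T_{g'}>1.8\,b$, where $\varepsilon\ne\varepsilon'$ or $|g-g'|\ge A-m\ge A/3$.

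Fix such $g,g',\varepsilon,\varepsilon'$. The covariance of $T_0$ and $T_d$ is $2A-3d$ for $0\le d\le A$, and $-(2A-d)^+$ for $d\ge A$. It is always at least $-A$, and it is at most $A$ for $d\ge A/3$. Hence $\varepsilon T_g+\varepsilon'T_{g'}=\sum_ja_j\xi_j$ with $|a_j|\le2$ and $\sum_ja_j^2\le6A$. The exponential Markov inequality with parameter $0.6\,\theta$, together with \eqref{cum}, gives
\[
\PP(\varepsilon T_g+\varepsilon'T_{g'}>1.8\,b)\le\exp\Big(-1.08\,u^2+(1+o(1))\,\tfrac12(0.6\,\theta)^2\,6A\Big)=e^{-0.54u^2+o(u^2)} .
\]
There are $O(u^2)$ choices, so $\PP(F)\le e^{-0.54u^2+o(u^2)}$. On the other hand, $N=O(e^{u^2/2})$ by \eqref{H}.
\end{proof}

\begin{lemm}\label{L5}
Put $\lambda_n(z)=NA\,(r^+(z)+r^-(z))$. Uniformly for $|z|\le1$,
\[
H_n(z):=\PP\Big(\max_{0\le k\le n-2A}|T_k|\le b+z/\theta\Big)=e^{-\lambda_n(z)}+o(1).
\]
\end{lemm}

\begin{proof}[Proof of Lemma~\ref{L5}]
For large $n$, the threshold $v=b(1+z/u^2)$ exceeds $0.99\,b$ for all $|z|\le1$. Call $[iA,(i+1)A)$ the block $i$. Let $B_i$ be the event that this block contains an end of either sign, and $C_i\supset B_i$ the event that it contains a $k$ with $|T_k|>0.99\,b$. Put $\rho=\PP(B_0)$. The events $C_0$ and $C_3$ are independent, and together they imply $F$. Thus
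\begin{equation}\label{rho}
\rho^2\le\PP(C_0)^2\le\PP(F)=o(1/N).
\end{equation}
Distinct ends of the same sign are more than $A$ apart. So a block contains at most one end of each sign, and two distinct ends in $[0,4A)$ imply $F$. It follows that
\begin{equation}\label{two}
|N\rho-\lambda_n(z)|\le N\PP(F),\qquad B_0\cap(B_1\cup B_2\cup B_3)\subset F .
\end{equation}

Let $q_i$ be the probability that none of $B_1,\dots,B_i$ occurs, with $q_0=1$. By stationarity,
\[
q_i-q_{i+1}=\PP(B_0\text{ occurs and none of }B_1,\dots,B_i\text{ does}).
\]
Dropping $B_1,B_2,B_3$ from this list changes the probability by at most $\PP(F)$. The event $B_0$ is independent of $(B_j)_{j\ge4}$, because it involves only variables $\xi_l$ with $l<3A$, and they involve only those with $l>3A$. The probability that no $B_j$ with $4\le j\le i$ occurs is within $3\rho$ of $q_i$. Therefore
\[
|q_{i+1}-(1-\rho)q_i|\le\PP(F)+3\rho^2 .
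\]
Iterating, and using \eqref{rho} and \eqref{two}, we get $q_N=(1-\rho)^N+o(1)=e^{-\lambda_n(z)}+o(1)$.

Finally, the point $n-2A$ lies in block $N$. Suppose that $C_N$ does not occur. If $|T_k|>v$ for some $k\in[0,n-2A]$, then the last such $k$ is an end and lies in one of the blocks $0,\dots,N-1$. Conversely, an end in one of these blocks is such a $k$. Hence $|H_n(z)-q_N|\le\PP(C_0)\to0$. All the errors are bounded in terms of $N$ and $\PP(F)$, which do not depend on $z$.
\end{proof}

\noindent\textbf{End of the proof of Theorem~\ref{th1}.}
Fix $h\in(0,1]$. By Lemma~\ref{L3}, the averages of $\lambda_n$ over $[-h,0]$ and over $[0,h]$ tend to $2e^{-x}(e^h-1)/h$ and $2e^{-x}(1-e^{-h})/h$. Choose $z_n'\in[-h,0]$ at which $\lambda_n$ is at most the first average, and $z_n''\in[0,h]$ at which it is at least the second. Since $H_n(z_n')\le H_n(0)\le H_n(z_n'')$, Lemma~\ref{L5} gives
\[
\exp\Big(-2e^{-x}\,\frac{e^h-1}h\Big)\le\liminf_nH_n(0)\le\limsup_nH_n(0)\le\exp\Big(-2e^{-x}\,\frac{1-e^{-h}}h\Big).
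\]
Letting $h\to0$ proves \eqref{goal}, and with it the theorem.\hfill$\blacksquare$

\bigskip
\noindent\textbf{\emph{Proof of Corollary~\ref{cor1}.}}
Put $x'=x+\log\frac32$ and fix $h>0$. We have $c_n(x'\pm h)/c_n(x')-1\sim\pm h/(2\log y_n)$ and $\log y_n\le\log n$. So, with probability tending to $1$,
\[
\sigma c_n(x'-h)\le\widehat\sigma_nc_n(x')\le\sigma c_n(x'+h).
\]
Apply Theorem~\ref{th1} at $x-h$ and at $x+h$, and let $h\to0$.\hfill$\blacksquare$

\end{document}
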